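# Nonconvex Nonsmooth Distributed Inference with Smooth Losses Takes $\epsilon^{-5/4}$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the communication needed to find an $\epsilon$-stationary point of a high-dimensional regularized linear model with a nonconvex loss. The samples are divided arbitrarily among $m$ machines. For losses with a Lipschitz second derivative and general convex regularizers, the answer is $m^{-1/4}\epsilon^{-5/4}$ rounds of gradient-sized messages. This is less than the $\epsilon^{-3/2}$ iterations of cubic Newton methods with exact Hessians. In the proposed method, the master descends a surrogate loss built from a sketch of the data, and repairs the sketch only in directions selected by the current curvature. The matching lower bound counts bits and applies to every randomized interactive protocol, even for infinitely differentiable losses. We obtain the joint dependence on the accuracy, the smoothness constants, the sample size and the number of machines.

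## I. Introduction

When data are stored on many machines, moving information often costs more than processing it. Consider a star network of $m$ machines, with machine 1 as the master. Each machine stores $n$ feature vectors $a_{ji}\in\mathbb R^p$, and $N=mn$. The problem is

$$\min_{x\in\mathbb R^p}F(x):=f(x)+h(x),\qquad f(x):=\frac1{mn}\sum_{j=1}^m\sum_{i=1}^n\ell_{ji}(\langle a_{ji},x\rangle).\tag{1}$$

The scalar losses are smooth and possibly nonconvex, and $h$ is convex and possibly nonsmooth. Examples include robust regression, classification with the sigmoid loss, the LASSO and sparse PCA. A point is *$\epsilon$-stationary* if $\operatorname{dist}(0,\nabla f(x)+\partial h(x))\le\epsilon$. This distance bounds the proximal gradient norm used in [1].

Ren and Haupt [1] sought to save communication on nonconvex nonsmooth problems by using second-order information at the master, with no statistical assumption on the local data. Their main theorem states a bound of order $1/\epsilon$. Its proof, however, controls a sum of *squared* residuals, and so gives $O(\epsilon^{-2})$ rounds, the rate of the proximal gradient method. How much can curvature actually save?

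### A. Main Results

Suppose $\|a_{ji}\|\le1$, $|\ell_{ji}''|\le L$, each $\ell_{ji}''$ is $M$-Lipschitz, and the initial objective gap is at most $\Delta$. Define

$$K=\frac{L\Delta}{\epsilon^2},\qquad R=\frac{M\Delta}{L\epsilon},\qquad T_*=\min\Big\{n,\ \Big(\frac{K^2(1+R)}{m}\Big)^{1/4},\ \Big(\frac{K^2}{m}\Big)^{1/3}\Big\}.\tag{2}$$

In one *round*, each worker exchanges $O(p)$ numbers with the master.

- **Upper bound (Theorem 1).** If $N\le p$, then $\tilde O(1+T_*)$ rounds suffice. If only $n\le p$, a deterministic method attains this bound with $m$ replaced by 1.
- **Lower bound (Theorem 2).** In high dimension, every protocol needs $\tilde\Omega(mpT_*)$ bits. This holds with unlimited local computation, and with the losses and regularizer known to all machines.

For fixed $L,M,\Delta>0$, small $\epsilon$ and enough samples, the optimal number of rounds is therefore

$$\tilde\Theta\big((LM\Delta^3/m)^{1/4}\,\epsilon^{-5/4}\big).$$

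Bounds on higher derivatives do not improve this exponent. The rate $1/\epsilon$ stated in [1] is attainable for quadratic losses, but not for general smooth ones.

The constant $L$ bounds the curvature of individual samples, so it can exceed the smoothness constant of a local average. The hard regularizer is specially constructed, and we claim no lower bound for a particular penalty such as $\ell_1$.

### B. Related Work

Gradient-corrected surrogate losses come from DANE [2] and its statistical variants [3], [4], whose gains rely on similar local data. Without similarity, the best dimension-free bounds we know for gradient-sized messages are $O(\epsilon^{-2})$ in general and $O(\epsilon^{-7/4})$ when $h=0$ [5]. The latter is optimal for black-box first-order methods [6]. Cubic regularization takes $O(\epsilon^{-3/2})$ Hessian evaluations [7], which is also optimal in its black-box model [8]. Our method avoids these barriers by using the structure of (1).

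The initial sketch is a standard two-sided one [9], [10]. Charging matrix-vector products to a Frobenius-norm potential is an idea used for matrix games by Karmarkar, O'Carroll and Sidford [11]. Here the potential follows a curvature-weighted matrix that changes along the trajectory, and the surrogate error is a product of two small quantities.

The round lower bounds of [12], [13] restrict the form of the algorithm. Bit lower bounds for unrestricted protocols are known for approximate global minimization [14], [15] and discrete local search [16]. Our proof combines a hidden path, as in Aldous [17], with smooth gates, as in [8]. It also adapts the density-restoring simulations of [18], [19] to vectors shared additively among many machines.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $[k]=\{1,\dots,k\}$. Tildes hide logarithmic factors.

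## II. Algorithm

Let $A\in\mathbb R^{N\times p}$ have rows $a_i^\top/\sqrt N$, so that $\|A\|_F\le1$. Write

$$f(x)=\mathcal L(Ax),\qquad \mathcal L(z)=\frac1N\sum_i\ell_i(\sqrt N z_i),\qquad D(z)=\nabla^2\mathcal L(z).$$

The master first obtains a matrix $\hat A$ with $\|A-\hat A\|\le\gamma$. It then uses two kinds of exchange, each taking one round when $n\le p$.

- **Anchor.** The master sends a point $y$ and collects $\nabla f(y)$ and $z=Ay$.
- **Probe.** The master sends each worker its block of a unit vector $w\in\mathbb R^N$ and collects $A^\top w$.

Let $P$ project onto the span of all probes so far. The master knows $\tilde A=\hat A+P(A-\hat A)$, so it can evaluate the surrogate gradient

$$g(x)=\nabla f(y)+\tilde A^\top\big[\nabla\mathcal L(z+\tilde A(x-y))-\nabla\mathcal L(z)\big].\tag{3}$$

> **Algorithm 1: Curvature-probed surrogate descent**
>
> Given $\gamma,\kappa,\rho$, obtain $\hat A$ and set $P=0$, $x=x^0$. Repeat:
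>
> 1. If there is no anchor yet, or $\|x-y\|>\rho$, anchor at $y=x$.
> 2. While $\|(I-P)D(z)\hat A\|>L\kappa$, probe a top left singular vector $w$ of this matrix and set $P\leftarrow P+ww^\top$.
> 3. Compute $x^+=\operatorname{prox}_{h/L}(x-g(x)/L)$.
> 4. If $L\|x^+-x\|\le2\epsilon/5$, output $x^+$. Otherwise set $x\leftarrow x^+$.

## III. Theoretical Analysis

**Assumption 1.** We have $\|a_{ji}\|\le1$. Each loss is $C^2$ with $|\ell''_{ji}|\le L$, and $\ell''_{ji}$ is $M$-Lipschitz, where $M\in[0,\infty]$.

**Assumption 2.** The function $h$ is proper, closed and convex, and $F(x^0)-\inf F\le\Delta$.

The losses, $h$ and $x^0$ are public, and shared randomness is available. If the losses depend on private labels, sending those takes one more round.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $N\le p$, an $\epsilon$-stationary point can be found with probability at least $0.9$ in $O((1+T_*)\log 2p)$ rounds.*

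*(b) If $n\le p$, one can be found deterministically in $O(1+T_*)$ rounds, with $m$ replaced by 1 in (2).*

*In both cases the master makes at most $25K+1$ proximal steps.*

**Remark.** Under the delay bound $\tau$ of [1], waiting for replies costs a factor $O(\tau+1)$. On one machine, for any $N$ and $p$, the same proof gives $\tilde O(\epsilon^{-5/4})$ products with $A$ and $A^\top$.

The proof uses three lemmata. All lemmata are proved in the Appendix.

**Lemma 1.** *Let $\gamma\le1$. If $N\le p$, then $O(1+\log(2p)/(m\gamma^2))$ rounds give $\|A-\hat A\|\le\gamma$ with probability at least $0.9$. If $n\le p$, then $O(\gamma^{-2})$ rounds give it deterministically.*

**Lemma 2.** *Let $\gamma\le1$ and $v=x-y$. Then $\|g(x)-\nabla f(x)\|\le3L\gamma\|v\|$. If $\gamma\le\kappa/2$, then after Step 2 we also have*

$$\|g(x)-\nabla f(x)\|\le4L\gamma\kappa\|v\|+3\gamma M\|v\|^2.$$

**Lemma 3.** *If $\gamma\le\kappa/2$ and the anchors form a path of length $\mathcal P$, there are at most $4(1+2M\mathcal P/L)/\kappa^2$ probes.*

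**Proof of Theorem 1.** Suppose that $\|g(x)-\nabla f(x)\|\le\epsilon/10$ at every step. Optimality of the proximal step and $L$-smoothness of $f$ give

$$F(x^+)\le F(x)-\tfrac L2\|x^+-x\|^2+\tfrac{\epsilon}{10}\|x^+-x\|,$$

$$\operatorname{dist}(0,\partial F(x^+))\le2L\|x^+-x\|+\tfrac\epsilon{10}.$$

So the output is $\epsilon$-stationary, and every earlier step decreases $F$ by at least $\frac\epsilon{10}\|x^+-x\|$. These steps number at most $25K$ and have total length at most $10\Delta/\epsilon$. Hence there are at most $1+10\Delta/(\epsilon\rho)$ anchors.

If $T_*=n$, send all the data and use exact gradients. Otherwise put $T=\lceil T_*\rceil$ and $\gamma=1/(2\sqrt{mT})$. The sketch takes $O(T\log2p)$ rounds.

Suppose the second term of (2) is the minimum, which implies $1+R\le T$. Choose

$$\kappa=\sqrt{\frac{1+R}{T}},\qquad \rho=\min\Big\{\frac{\epsilon}{160L\gamma\kappa},\sqrt{\frac{\epsilon}{120\gamma M}}\Big\}.$$

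Lemma 2 bounds the gradient error by $\epsilon/20$, and Lemma 3 gives $O(T)$ probes. The number of anchors is $O(1+K\gamma\kappa+\sqrt{\gamma KR})$. This is $O(T)$, because $K\gamma\kappa\le T$ and $R/\kappa\le T$.

If the third term is the minimum, take $\kappa=\infty$ and $\rho=\epsilon/(60L\gamma)$. The gradient error is again at most $\epsilon/20$. There are no probes, and there are $O(1+K\gamma)=O(T)$ anchors.

For (b), set $m=1$ in these parameters and use the deterministic sketch. ∎

### A. Inexact Messages

The protocol also works with finite precision. Let $G_0=\max|\ell'_{ji}(\langle a_{ji},x^0\rangle)|$.

Round the features and apply Lemma 1 with accuracy $\gamma/2$. In its randomized construction, errors in $A\Omega$ are multiplied by a matrix of norm at most one, so rounding that message preserves accuracy $\gamma$. Anchors may be nearby grid points, since Lemma 2 does not require $y\in\operatorname{dom}h$.

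Both (3) and the matrix tested in Step 2 are Lipschitz functions of the remaining messages, with polynomially bounded constants. The proof leaves a slack of $\epsilon/20$ in the gradient error and tolerates a one percent change of $\kappa$. All anchors lie within $O(\Delta/\epsilon)$ of $x^0$. A word length logarithmic in $p,m,K,G_0/\epsilon$ and $L\|x^0\|/\epsilon$ therefore suffices; recall that $R\le T$ whenever probes are used. Thus Theorem 1(a) uses $\tilde O(mp(1+T_*))$ bits.

### B. A Matching Lower Bound

We allow any randomized protocol in which machines write bits on a common blackboard. This includes the star network under every data-independent arrival schedule.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $T_*\ge C$ and $p\ge T_*(m+T_*)$. Then there are public $h$, $x^0$ and losses such that any protocol that finds an $\epsilon$-stationary point with probability at least $1/2$, for all features satisfying Assumptions 1 and 2, uses at least*

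$$mpT_*/(\log T_*)^C$$

*bits in the worst case. The losses are $C^\infty$ and satisfy $|\ell_{ji}^{(k)}|\le C_kL(M/L)^{k-2}$ for all $k\ge3$, where $C_k$ depends only on $k$.*

We hide a chain of records in a table, share the table among the machines, and build an objective whose stationary points reveal the end of the chain. A smooth loss can switch between parts of the table only over long distances. For this reason, addresses have a slow part and a fast part.

Let $S,t$ be powers of two, and put $s=St$, $d=\log_2s$ and $B=4d$. Assume that $d$ is large and $t\ge d^2$. The symbol $\Lambda$ denotes a quantity bounded by an absolute power of $d$, and may change between occurrences.

#### 1) The hidden chain

Take a complete binary tree with leaves at level $0$ and root at level $d+1$. It has $S$ nodes at level $1+\log_2t$. For each of them, delete the descendants of its first child and call that child an *opener*. The $2t-1$ nodes in the subtree of the second child are *fine*, and together with the opener they form an *epoch*. All nodes that are not fine are *coarse*. Number the nodes $1,\dots,\nu$ in post-order, so that the root is $\nu\le4s$.

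An *address* has a slow part in $\{0,1\}^{\log_2S}$ and a fast part in $[t]$. A *key* $u=(u^1,\dots,u^B)$ is a tuple of addresses, and so has $Bd$ bits. Fix $u_1$ and $u_{\nu+1}$. Every coarse node $c>1$ receives an independent uniform key $u_c$. A fine node inherits its opener's slow parts and receives independent uniform fast parts.

A table $z$ assigns to each address $i$ an entry $z_i$. The entry has a field $z_i[c,\beta]$ of $3Bd$ bits for each $c\in[\nu]$ and $\beta\in[B]$. Define

$$\operatorname{rec}(c,u)=\bigoplus_{\beta=1}^B z_{u^\beta}[c,\beta].$$

Draw $z$ uniformly subject to $\operatorname{rec}(c,u_c)=(0^{2Bd},u_{c+1})$ for all $c$.

A key $u$ *certifies* $c$ if $c$ is the only node for which $\operatorname{rec}(c,u)$ begins with $2Bd$ zeros. The table is *clean* if each $c$ is certified by $u_c$ and by no other key.

**Lemma 4.** *The table is clean with probability $1-o(1)$. An algorithm that reads at most $s/2000$ entries finds $u_\nu$ with probability at most $0.03$.*

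#### 2) Sharing the table

Regard each entry as an element of $\mathbb F=\mathrm{GF}(2^\mu)$, where $\mu=3\nu B^2d$. Let $q\ge\max\{\mu s,ms\}$. Choose a coordinate space $\mathcal V$ over $\mathbb F$ whose size $\Xi$ satisfies $2^{17}q\le\log_2\Xi\le2^{18}q$. A *code* assigns a unit vector $v(i,V)\in\mathbb R^q$ to each address $i$ and each $V\in\mathcal V$.

Given $z$, draw independent pairs $(V_i^1,V_i^2)$ uniformly subject to $\langle V_i^1,V_i^2\rangle=z_i$. Form two groups $o=1,2$ of $m'=\lfloor m/2\rfloor$ machines. Machine $j$ in group $o$ receives shares $X_{j,i}$. These are independent $\mathcal N(0,I/q)$ vectors conditioned on

$$\frac1{\sqrt{m'}}\sum_{j\in\text{group }o}X_{j,i}=Y_i^o:=v(i,V_i^o).$$

Let $X^o$ and $Y^o$ be the matrices with these columns.

**Lemma 5.** *For every code and every protocol using at most $m'qs$ bits, there is a randomized algorithm that reads at most $s/2000$ entries of $z$ and, for every $z$, samples the transcript within total variation distance $o(1)$.*

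From now on, distinct codewords are more than $5\eta$ apart, where $\eta>0$ is a small absolute constant. Put $\eta_0=\eta/100$.

#### 3) The objective

At each level, all first children share one *register* and all second children share another. The root has its own. For each $\beta\in[B]$, a register contains:

- a fast variable $\alpha^\beta$ in the probability simplex of $\mathbb R^t$;
- two *pointers* $y^{\beta,1},y^{\beta,2}$ in the ball of radius 3 in $\mathbb R^q$;
- if its nodes are coarse, a slow variable $w^\beta\in[0,1]^{\log_2S}$.

Fine registers use the slow variables of the openers' register. The distance from a register to a key is

$$r(u)=\sum_\beta\big(1-\alpha^\beta_{\mathrm{fast}(u^\beta)}\big)+\sum_\beta\|w^\beta-\mathrm{slow}(u^\beta)\|_1,$$

with the second sum omitted for fine registers. It is affine on the domain and is at most $r_{\max}=B(d+1)$.

**Coupling to the data.** Fix a smooth $\varphi$ such that $\varphi''$ is 2-periodic, $|\varphi''|\le1$, and $\varphi''=(-1)^k$ within $1/4$ of each integer $k$. If $S=1$, use $\varphi(\tau)=\tau^2/2$ instead. For slow parts $a,e$ and a fast part $i$, put

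$$b_{j,a,i}=\frac1{\sqrt S}\sum_e(-1)^{a\cdot e}X_{j,(e,i)},\qquad \psi_e(w)=\frac1S\sum_a(-1)^{a\cdot e}\varphi''(a\cdot w).$$

By Parseval's identity, $\|\psi\|\le1$, and the first two derivatives of $\psi$ are bounded by $\Lambda$. When $\|w-e\|_1\le1/4$, the vector $\psi(w)$ is the basis vector indexed by $e$.

For a small $\lambda$, set $\Theta_l=\max\{t,2^{l/2}\}/\lambda$ and $\lambda_l=2^{l/2}/\Theta_l\le\lambda$. For each group $o$, define

$$U_l^o(w,\alpha,y)=-\frac1{4\lambda_l^2\sqrt{m'S}}\sum_{j,a,i}\ \sum_{\zeta,\zeta'=\pm1}\zeta\zeta'\,\varphi\big(a\cdot w+\lambda_l\zeta\alpha_i+\lambda_l\zeta'\langle b_{j,a,i},y\rangle\big),\tag{4}$$

where $j$ ranges over that group.

**Gates.** Fix smooth nonincreasing functions $\sigma,\omega,\chi:\mathbb R\to[0,1]$ such that:

- $\sigma=1$ up to $\eta_0$, and $\sigma=0$ from $2\eta_0$ on;
- $\omega'\le-1$ on $[\eta_0,2\eta_0]$, and $\omega=0$ from $3\eta_0$ on;
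- $\chi=1$ up to $\eta$, and $\chi=0$ from $2\eta$ on.

A *reading* $\mathcal R$ is a key $u$ together with symbols $V^{\beta,1},V^{\beta,2}\in\mathcal V$ for each $\beta$. Using $\langle V^{\beta,1},V^{\beta,2}\rangle$ in place of $z_{u^\beta}$ determines whether the reading certifies a node. If it does, let $u^+$ be the key in that node's record. The functions

$$\chi_{\mathcal R}=\prod_{\beta,o}\chi\big(\|y^{\beta,o}-v(u^\beta,V^{\beta,o})\|\big)$$

have disjoint supports. With sums over the readings that certify $c$, evaluated in the register of $c$, define

$$\sigma_c=\sum\chi_{\mathcal R}\,\sigma(r(u)),\qquad \omega_c=\sum\chi_{\mathcal R}\,\omega(r(u)),$$

$$\pi_{c+1}=\sum\chi_{\mathcal R}\,\sigma(r(u))\big(1-r'(u^+)/r_{\max}\big).$$

Here $r'$ refers to the register of $c+1$. Also put $\pi_1=1-r(u_1)/r_{\max}$.

For a node $c$ at level $l$, with children $c',c''$ if it has any, let

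$$\Psi_c=2^l\omega_c+(2l+1)2^l\sigma_c+(1-\sigma_c)\Phi_c,\qquad \Phi_c=\begin{cases}2^l\pi_c,&c\text{ a leaf},\\ \Psi_{c'}+\sigma_{c'}(\Psi_{c''}+2^l\pi_c),&\text{otherwise.}\end{cases}\tag{5}$$

By induction, $0\le\Phi_c\le(2l+1)2^l$ and $0\le\Psi_c\le(2l+2)2^l$.

**Assembly.** Form $\bar x$ by multiplying the fast variables and pointers at level $l$ by $2^{l/2}$, and the slow variables by $\Theta_l$. The value $\Theta_l$ is the same for fine registers and for the openers' register. Let $\bar x_{\rm ad}$ collect the slow and fast coordinates, and let $\iota$ be the convex indicator of the domain. With sums over registers, $\beta$ and $o$, define

$$\bar f=\sum2^lU_l^o(w^\beta,\alpha^\beta,y^{\beta,o})-\tfrac\Gamma2\|\bar x_{\rm ad}\|^2,$$

$$\bar h=\iota+\sum2^{l-1}\big(\|y^{\beta,o}\|^2+\|\psi(w^\beta)\|^2\|\alpha^\beta\|^2\big)-\theta\Psi_\nu+\tfrac\Gamma2\|\bar x_{\rm ad}\|^2,$$

and $\bar F=\bar f+\bar h$. The function $\bar h$ depends on neither the table nor the shares.

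An input is *good* if the table is clean and both groups satisfy $\|X^o\|\le5$ and $\|Y^{o\top}Y^o-I\|\le\lambda$.

**Lemma 6.** *One can choose $\theta^{-1},\lambda^{-1},\Gamma\le\Lambda$ so that $\bar h$ is convex and the following hold for good inputs. On the domain, $|\bar F|\le\Lambda s$. Whenever the root register has $r(u_\nu)\ge2\eta_0$, we have $\operatorname{dist}(0,\partial\bar F(\bar x))\ge1/\Lambda$.*

**Proof of Theorem 2.** *Parameters.* Let $\Lambda_0$ be a sufficiently high power of $\log T_*$. Take $s$ and $S$ to be the largest powers of two with

$$s\le T_*/\Lambda_0^2,\qquad S\le\max\{1,\min(R,s)/\Lambda_0\}.$$

Then $t\ge d^2$ and $S\ge\min(1+R,s)/(4\Lambda_0)$, so (2) gives

$$s^4\le\frac{4K^2S}{m\Lambda_0^5}.\tag{6}$$

The construction fits in $\mathbb R^p$ with $q=\Theta(p/d^2)$; leave the other coordinates unused. The hypothesis on $p$ gives $q\ge ms$ and $q\ge\Lambda_0^3s^2\ge\mu s$.

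*The code.* Draw the codewords independently and uniformly from the sphere. Two of them are within $5\eta$ with probability at most $(5\eta)^{q-1}$. For a small absolute $\eta$, a union bound gives separation with probability $1-o(1)$.

Next, $\mathbb E\|Y^{o\top}Y^o-I\|_F^2\le s^2/q=o(\lambda^2)$. The shares of machine $j$ can be written as $Y^o/\sqrt{m'}+Z_j-\bar Z$, with independent Gaussian $Z_j$ and their mean $\bar Z$. Hence $\|X^o\|\le\|Y^o\|+\|Z\|\le5$ with probability $1-o(1)$. By averaging, fix a separated code for which the input is good with probability at least $0.9$.

*Scaling.* Put $F(x)=\delta\xi^2\bar F(x/\xi)$, and scale $\bar f$ and $\bar h$ in the same way. By Lemma 6 we can choose

$$\xi=\frac{\Delta}{\Lambda\epsilon s},\qquad \delta=\frac{\Lambda\epsilon}{\xi}$$

so that, for good inputs, the gap is at most $\Delta$ from any fixed $x^0$ in the domain, and every $\epsilon$-stationary point has $r(u_\nu)<2\eta_0$. Rounding such a point reveals $u_\nu$.

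*Realization as (1).* Each summand of (4) is a public function of the inner product of $x$ with

$$(a,\ \zeta\mathbf e_i,\ \zeta'b_{j,a,i})/\sqrt{d+26},$$

placed in the appropriate coordinates. Machine $j$ knows this vector, and its norm is at most one on good inputs. To obtain the concave quadratic, list each of the at most $\Lambda t$ address coordinate vectors $S$ times on every machine, with a quadratic loss.

Pad the lists with zero features to a common length $n_0\le\Lambda s\le n$. Repeat each list $\lfloor n/n_0\rfloor$ times and pad again. Every listed sample then has weight at least $1/(\Lambda ms)$ in (1).

Dividing by these weights, the losses from (4) have curvature at most

$$\Lambda\delta s\sqrt{m/S}\le\Lambda\frac{\epsilon^2s^2}{\Delta}\sqrt{m/S}\le L,$$

by (6). The quadratic losses have curvature at most $\Lambda\delta t$, which obeys the same bound.

If $S=1$, all losses are quadratic. Otherwise each nonconstant $\ell''$ is a multiple of $\varphi''(\cdot/W)$, where

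$$W\ge\frac{\xi t}{\Lambda}\ge\frac{\Delta}{\Lambda\epsilon S}\ge\frac LM\|\varphi'''\|_\infty,$$

because $S\le R/\Lambda_0$. This gives all the derivative bounds.

*Conclusion.* Suppose a protocol uses at most $m'qs-Bd$ bits. Extend it arbitrarily to inadmissible inputs within this budget, and let the master announce its rounded key. The transcript then contains $u_\nu$ with probability at least $0.45$, contradicting Lemmas 4 and 5. Finally, $m'qs-Bd\ge mpT_*/(\log T_*)^C$. ∎

## IV. Conclusion

Curvature provably reduces communication in nonconvex nonsmooth inference, with no assumption on how the data are divided. For high-dimensional linear models with smooth losses, the optimal exponent is $5/4$. Neither additional smoothness, asynchrony nor unrestricted encoding improves it. The regime $n\gg p$ and the optimal cost for specific regularizers are not settled here.

## References

[1] J. Ren and J. Haupt, "A provably communication-efficient asynchronous distributed inference method for convex and nonconvex problems," arXiv:1903.06871.

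[2] O. Shamir, N. Srebro and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," ICML, 2014.

[3] J. Wang, M. Kolar, N. Srebro and T. Zhang, "Efficient distributed learning with sparsity," ICML, 2017.

[4] M. Jordan, J. Lee and Y. Yang, "Communication-efficient distributed statistical inference," *JASA*, 2019.

[5] H. Li and Z. Lin, "Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity," ICML, 2022.

[6] H. Zhang et al., "Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization," arXiv:2610.00245.

[7] Y. Nesterov and B. Polyak, "Cubic regularization of Newton method and its global performance," *Math. Program.*, 2006.

[8] Y. Carmon, J. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

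[9] N. Halko, P.-G. Martinsson and J. Tropp, "Finding structure with randomness," *SIAM Rev.*, 2011.

[10] J. Tropp, A. Yurtsever, M. Udell and V. Cevher, "Practical sketching algorithms for low-rank matrix approximation," *SIAM J. Matrix Anal. Appl.*, 2017.

[11] I. Karmarkar, L. O'Carroll and A. Sidford, "Solving zero-sum games with fewer matrix-vector products," FOCS, 2025.

[12] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[13] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," arXiv:1804.02729.

[14] D. Alistarh and J. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[15] M. Ghadiri et al., "Improving the bit complexity of communication for distributed convex optimization," STOC, 2024.

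[16] Y. Babichenko, S. Dobzinski and N. Nisan, "The communication complexity of local search," arXiv:1804.02676.

[17] D. Aldous, "Minimization algorithms and random walk on the $d$-cube," *Ann. Probab.*, 1983.

[18] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," FOCS, 2017.

[19] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir and T. Pitassi, "Query-to-communication lifting for BPP using inner product," ICALP, 2019.

[20] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[21] S. Bobkov and G. Chistyakov, "Entropy power inequality for the Rényi entropy," *IEEE Trans. Inf. Theory*, 2015.

## Appendix: Proofs of Lemmata

### A. Proof of Lemma 1

For the deterministic claim, machine $j$ sends the rank-$\lceil\gamma^{-2}\rceil$ truncated SVD $\hat A_j$ of its block $A_j$. Since $\|A_j\|_F^2\le1/m$, we have $\|A_j-\hat A_j\|^2\le\gamma^2/m$. Summing over $j$ gives the claim.

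For the randomized claim, put $\lambda=(\gamma/81)^2$. Let $k$ be the least multiple of $m$ with $k\ge16\ln(100p)/\lambda$. Each machine sends $k/m$ independent uniform samples. Let $\hat\Sigma$ be their second-moment matrix, whose mean is $\Sigma=A^\top A$.

The matrix Chernoff bound [20] concerns independent positive semidefinite $p\times p$ matrices of norm at most $b$ whose sum has mean $I$. It states that the sum dominates $I/2$ except with probability $pe^{-1/(8b)}$. Apply it to

$$k^{-1}(\Sigma+\lambda I)^{-1/2}(aa^\top+\lambda I)(\Sigma+\lambda I)^{-1/2},\qquad b=2/(\lambda k).$$

With probability at least $0.99$, we get $\hat\Sigma+\lambda I\succeq(\Sigma+\lambda I)/2$. If $Q$ is an orthonormal basis for the sampled features and $A_\perp=A(I-QQ^\top)$, this implies $\|A_\perp\|\le\sqrt\lambda$.

Let $\Omega$ be a shared $p\times9k$ standard Gaussian matrix. Each machine sends $A_j\Omega$, which has $9nk\le9pk/m$ entries. Set $\hat A=A\Omega(Q^\top\Omega)^\dagger Q^\top$. Then

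$$A-\hat A=A_\perp-A_\perp\Omega(Q^\top\Omega)^\dagger Q^\top.$$

The standard Gaussian singular value bound gives $\|(Q^\top\Omega)^\dagger\|\le k^{-1/2}$ except with probability $e^{-k/2}$. Also, $\mathbb E\|A_\perp\Omega\|\le3\sqrt k\|A_\perp\|+\|A_\perp\|_F$ [9, Prop. 10.1]. By Markov's inequality, with overall probability at least $0.9$,

$$\|A-\hat A\|\le\sqrt\lambda+20(3\sqrt\lambda+k^{-1/2})\le\gamma.\qquad∎$$

### B. Proof of Lemma 2

The rows of $A$ have norm at most $N^{-1/2}$, so

$$\|(D(z')-D(z))A\|_F\le M\|z'-z\|.\tag{7}$$

Let $E=A-\tilde A=(I-P)(A-\hat A)$, so that $\|E\|\le\gamma$. We have

$$\nabla f(x)-g(x)=E^\top D_1Av+\tilde A^\top D_2Ev,$$

where $D_1$ averages $D$ over $[z,z+Av]$, and $D_2$ averages it over $[z+\tilde Av,z+Av]$. The first bound follows from $\|D_1\|,\|D_2\|\le L$.

After Step 2, $\|(I-P)D(z)A\|\le L(\kappa+\gamma)$. Using $E=(I-P)E$ and (7),

$$\|E^\top D_1A\|\le\gamma\big(L(\kappa+\gamma)+M\|v\|\big),$$

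$$\|\tilde A^\top D_2E\|\le\gamma\big(L(\kappa+\gamma)+2M\|v\|\big)+L\gamma^2.$$

Add these and use $\gamma\le\kappa/2$. ∎

### C. Proof of Lemma 3

The potential $\|(I-P)D(z)A\|_F^2$ lies in $[0,L^2]$. By (7), moving the anchor from $y$ to $y'$ increases it by at most $2LM\|y'-y\|$. A probe is orthogonal to all earlier probes, so it decreases the potential by

$$\|w^\top D(z)A\|^2\ge L^2(\kappa-\gamma)^2\ge L^2\kappa^2/4.\qquad∎$$

### D. Proof of Lemma 4

For $u\ne u_c$, the string $\operatorname{rec}(c,u)$ is uniform. Two nodes have equal keys with probability at most $t^{-B}$. So the table fails to be clean with probability at most $\nu s^{-B}+\nu^2t^{-B}=o(1)$.

Let the algorithm also read the $B$ addresses in its output. Its set $J$ of read addresses always has $|J|<s/1600$. Let $\phi_e$ be the fraction of addresses with slow part $e$ that lie in $J$. Call a node *opened* if all addresses of its key lie in $J$. Call an epoch *saturated* if the average of $\phi_e$ over its $B$ slow parts is at least $1/4$.

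*The chain cannot be skipped.* Maintain a frontier $\tau$, initially 1. After each query is chosen, advance $\tau$ as long as node $\tau$ is opened or belongs to a saturated epoch. A *jump* occurs if a node beyond the resulting frontier is opened.

Given the keys, each answer is uniform subject to the equations of the nodes that the query opens. Consider the modified experiment that imposes only the equations of nodes below the frontier. The two experiments agree until the first jump.

In the modified experiment, the history depends only on $u_1,\dots,u_\tau$ and independent randomness. Fix $c>\tau$. If its slow parts are not determined by these keys, it is opened with conditional probability $(|J|/s)^B\le4^{-B}$. Otherwise it lies in the unsaturated epoch of $\tau$. The probability is then a product of $B$ values $\phi_e$, which is at most $4^{-B}$ by the AM–GM inequality. So a jump has probability at most $s\nu4^{-B}=o(1)$.

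*Traversing the chain is expensive.* If the root is opened without a jump, every epoch is saturated or has all its nodes opened. Except with probability $SB\,2^t4^{-(2t-1)}=o(1)$, the fine keys of every epoch use at least $t/4$ distinct fast parts in each position. In that case every epoch is saturated.

Let $\vartheta$ be the empirical distribution of the $SB$ slow parts of the epochs. Slow parts from different epochs coincide with probability $1/S$, so $\mathbb E\|\vartheta\|^2\le2/S$. Thus $\|\vartheta\|^2\le100/S$ with probability at least $0.98$. Saturation of all epochs would then give

$$\frac14\le\sum_e\vartheta_e\phi_e\le\|\vartheta\|\sqrt{|J|/t}\le10\sqrt{|J|/s}<\frac14,$$

a contradiction. The success probability is therefore at most $0.02+o(1)$. ∎

### E. Proof of Lemma 5

Fix the protocol's coins, and pad it to $C_0=m'qs\le q^2$ bits. A machine outside both groups has a constant input and can be ignored. We first work under the *prior*, in which $V^1,V^2\in\mathcal V^s$ are independent and uniform and $z_i=\langle V_i^1,V_i^2\rangle$.

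*Step 1: likelihoods of transcripts.* The inputs that produce a transcript $\Pi$ form a product set. Hence

$$\Pr(\Pi\mid V^1,V^2)=a_\Pi^1(V^1)\,a_\Pi^2(V^2).$$

We use the order-$\infty$ case of the entropy power inequality of [21]. If independent vectors $Z_j\in\mathbb R^k$ have densities with essential suprema $\mathsf M(Z_j)$, then

$$\mathsf M\Big(\sum_jZ_j\Big)^{-2/k}\ge e^{-1}\sum_j\mathsf M(Z_j)^{-2/k}.$$

By AM–GM, the density of $m'^{-1/2}\sum_jZ_j$ is at most $e^{k/2}\prod_j\mathsf M(Z_j)^{1/m'}$.

Let $\mathsf p_\Pi^o$ be the measure of group $o$'s product set under unconditioned Gaussian shares. Apply the inequality with $k=qs$ to the shares conditioned on this set. At a tuple of unit codewords, the Gaussian density is $e^{-qs/2}$ times its maximum. Bayes' formula therefore gives

$$a^o_\Pi(V)\le e^{qs}(\mathsf p_\Pi^o)^{1-1/m'}.$$

For $m'\ge2$ this holds pointwise, since the convolutions are continuous. For $m'=1$ it is trivial, with $0^0=1$. Since $\sum_\Pi\mathsf p_\Pi^1\mathsf p_\Pi^2=1$, Hölder's inequality gives

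$$\sum_\Pi\max a^1_\Pi\,\max a^2_\Pi\le e^{2qs}2^{C_0/m'}\le2^{4qs}.\tag{8}$$

*Step 2: a refined protocol.* We maintain sets $I^o$ of fixed addresses, initially empty. Given the history, $V^o$ is constant on $I^o$. On any set $I$ disjoint from $I^o$, it takes each value with probability at most $\Xi^{-3|I|/4}$.

After each bit, partition the conditional law of the speaking group's $V^o$ as follows. While the remaining mass is at least $\Xi^{-1/8}$, condition on the remainder. Choose a maximal set $I$ of unfixed addresses on which some value has conditional probability at least $\Xi^{-3|I|/4}$. Remove that event as one piece, on which $I$ becomes fixed. Maximality restores the invariant on the piece.

The group announces its piece, or declares failure if $V^o$ is in the final remainder. The two groups stay conditionally independent. The total failure probability is at most $C_0\Xi^{-1/8}$.

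For a given $I$ there are at most $\Xi^{7|I|/8}$ pieces. For nonempty $I$ this follows from their masses, and for empty $I$ there is at most one piece. There are at most $(C_0+1)^{2s}$ ways to assign fixing times to the addresses. A complete history extending $\Pi$ with $k=|I^1|+|I^2|$ has probability at most $\max a_\Pi^1\max a_\Pi^2\,\Xi^{-k}$. By (8), the complete histories with $k>s/2000$ have total probability at most

$$2^{4qs}(C_0+1)^{2s}\,\Xi^{-s/16000}\le2^{-3qs}.$$

*Step 3: unread entries have negligible influence.* Fix a history and let $J=I^1\cup I^2$. Consider an additive character of $z$ whose support outside $J$ is a nonempty set $I$. Its part on $J$ factors into a function of $V^1$ and a function of $V^2$, because one symbol is fixed at each address of $J$. Its part on $I$, as a function of $(V_I^1,V_I^2)$, is a Hadamard matrix of norm $\Xi^{|I|/2}$.

Each marginal law on $I$ has Euclidean norm at most $\Xi^{-3|I|/8}$. So the correlation of this character with any $[-1,1]$-valued function of one group's symbols is at most $\Xi^{-|I|/4}$.

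The next announcement, consisting of a bit and a piece, is a randomized function of one group's symbols. Sum the correlation bound over characters, choosing a sign for each possible announcement. The joint law of the announcement and $z$ is then within

$$\varepsilon_0=2^{\mu s}\Xi^{-1/4}$$

in $\ell_1$ of the law in which $z_{J^c}$ is replaced by an independent uniform string. Hence conditioning the announcement on $z_J$ instead of $z$ changes the joint law by at most $2\varepsilon_0$. At the empty history, the same character bound gives $\Pr(z)\ge2^{-\mu s}(1-\varepsilon_0)\ge2^{-q-1}$.

*Step 4: simulation.* Sample each announcement from its prior law given the history and $z_J$, and then read the newly fixed entries. Stop on failure, if the conditional law is undefined, or before exceeding $s/2000$ reads. Averaged over the prior, the error is at most

$$2C_0\varepsilon_0+C_0\Xi^{-1/8}+2^{-3qs}\le2^{-2q}.$$

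For each individual $z$ it is therefore at most $2^{1-q}$. Averaging over the coins completes the proof. ∎

### F. Proof of Lemma 6

Derivatives are taken in the unscaled variables unless $\bar x$ is mentioned.

*Step 1: convexity.* Each gate has first and second derivatives bounded by $\Lambda$, because the $\chi_{\mathcal R}$ have disjoint supports. Expand (5) as a sum over nodes. Each term belonging to a node $c$ at level $l$ is $O(d2^l)$ times a product of $O(d)$ gates or their complements. These involve only registers of level at least $l-1$, and one factor is $\sigma_c$, $\omega_c$ or $\pi_c$.

Near any point, each register certifies at most one node, so only $O(d)$ terms are nonzero. It follows that the Hessian of $\Psi_\nu$ in $\bar x$ has norm at most $\Lambda$. Likewise, its gradient in an unscaled pointer of level $l$ has norm at most $\Lambda2^l$.

Choose $\theta$ so that $\theta\Lambda\le\eta/8$ for both bounds. The pointer quadratics have identity Hessian in $\bar x$. The terms $2^l\|\psi\|^2\|\alpha\|^2$ involve only address coordinates and have Hessians bounded by $\Lambda$ in $\bar x$. So some $\Gamma\le\Lambda$ makes $\bar h$ convex. Neither choice depends on $\lambda\le1$.

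*Step 2: the coupling.* Drop the superscripts and set $G=Y(\psi(w)\otimes\alpha)$, so that $\|G\|\le2$. We claim that

$$\tfrac12\|y\|^2+\tfrac12\|\psi(w)\|^2\|\alpha\|^2+U_l=\tfrac12\|y-G\|^2+\mathrm{Err},\qquad\|\nabla\mathrm{Err}\|\le\Lambda\lambda,\tag{9}$$

with $\Lambda$ independent of $\lambda$.

Write $\tau=a\cdot w$ and $k=\langle b_{j,a,i},y\rangle$. The matrix with columns $b_{j,a,i}$ has the same norm as $X$, so $|k|\le15$ and $\sum_{j,a,i}k^2\le225$. The four-term sum in (4), divided by $4\lambda_l^2$, equals

$$\alpha_ik\;\mathbb E\,\varphi''(\tau+\lambda_l\zeta\alpha_i+\lambda_l\zeta'k),$$

where $\zeta,\zeta'$ are now independent and uniform on $[-1,1]$.

Replacing the expectation by $\varphi''(\tau)$ turns $U_l$ into $-\langle G,y\rangle$. The remainder of each summand has partial derivatives $O(\lambda\alpha_i|k|)$, $O(\lambda|k|)$ and $O(\lambda\alpha_i)$ in $\tau$, $\alpha_i$ and $k$, respectively. Sum these, divide by $\sqrt{m'S}$, and apply Cauchy–Schwarz. The resulting gradients in $w$, $\alpha$ and $y$ are $O(\sqrt d\,\lambda)$, $O(\lambda)$ and $O(\lambda)$.

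The remaining error is $\frac12(\psi\otimes\alpha)^\top(I-Y^\top Y)(\psi\otimes\alpha)$, whose gradient is at most $\Lambda\lambda$. This proves (9). Since $U_l=0$ at $y=0$, it also gives $|\bar F|\le\Lambda s$.

*Step 3: misplaced pointers.* Suppose a pointer of level $l$ has $\|y-G\|\ge\eta/2$. Move it toward $G$ at unit speed. This direction is feasible. For small enough $\lambda$, Steps 1 and 2 show that $\bar F$ decreases at rate at least $2^l\eta/4$. The speed in $\bar x$ is $2^{l/2}$, which proves the claim in this case.

*Step 4: correctly placed pointers.* Now suppose every pointer has $\|y-G\|<\eta/2$. If a coarse register has $r(u)\le3\eta_0$, each of its vectors $G$ is within $6\eta_0$ of the true codeword at $u^\beta$. The true reading at $u$ then has $\chi_{\mathcal R}=1$, and all other readings vanish. Since the table is clean, coarse nodes satisfy

$$\sigma_c=\sigma(r(u_c)),\qquad\omega_c=\omega(r(u_c)),\qquad\pi_{c+1}=\sigma_c\big(1-r'(u_{c+1})/r_{\max}\big).\tag{10}$$

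The same argument applies to a fine node whenever its opener has $\sigma>0$, because the slow variables then select the correct slow parts. In (5), every gate read from a fine node is multiplied by that opener's $\sigma$. We may therefore evaluate $\Psi_\nu$ using (10) for all nodes throughout this region.

*Step 5: a descent direction.* By hypothesis, $\sigma_\nu=0$. Walk down from the root as follows. Stop if the current node has $\sigma_c>0$, is a leaf, or has two children with $\sigma=1$. Otherwise go to its earliest child with $\sigma<1$.

Let $c$, at level $l$, be the node reached. Then $\sigma_c<1$, and its proper ancestors have $\sigma=0$. Every earlier sibling of a node on the walk has $\sigma=1$.

Move the address variables owned by the register of $c$ straight toward $u_c$, so that $\dot r(u_c)=-r(u_c)\le-\eta_0$. Move all pointers so that the differences $y-G$ stay constant. This is feasible, since the pointers are interior.

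If $c$ is not the root, then under (10) the moving variables occur only inside the functions $\Phi$ of nodes at level $l+1$. Among these, the parent of $c$ has coefficient one in $\Psi_\nu$, and all others have coefficient zero. Inside the parent's $\Phi$, the terms other than $\Psi_c$ depend on the motion only through $\sigma_c$, and are nondecreasing in it. Thus, in every case,

$$\dot\Psi_\nu\ge\dot\Psi_c=2^l\dot\omega_c+\dot\sigma_c\big((2l+1)2^l-\Phi_c\big)+(1-\sigma_c)\dot\Phi_c.$$

All three terms are nonnegative. If $0<\sigma_c<1$, the first is at least $2^l\eta_0$. If $\sigma_c=0$, the gates multiplying $1-r(u_c)/r_{\max}$ in $\Phi_c$ equal one. For an internal node, they belong to its children. For a leaf, the predecessor, if there is one, is an earlier sibling of a node on the walk. So the third term is at least $2^l\eta_0/r_{\max}$.

The motion affects the couplings of this register and, if $c$ is an opener, those of the fine registers. Their levels are at most $l$. By (9), for a small enough $\lambda=d^{-O(1)}$,

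$$\dot{\bar F}\le-\frac{\theta\eta_02^l}{r_{\max}}+\Lambda\lambda2^l\le-\frac{\theta\eta_02^l}{2r_{\max}}.$$

The speed in $\bar x$ is at most $\Lambda2^{l/2}$ if $c$ is fine. If $c$ is coarse, then $t\le2^l$, and the speed is at most $\Lambda\Theta_l\le\Lambda2^l/\lambda$. In both cases a feasible unit direction has slope at most $-1/\Lambda$. Hence $\operatorname{dist}(0,\partial\bar F(\bar x))\ge1/\Lambda$. ∎
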